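# LOWER BOUNDS FOR SUM OF SQUARES RELAXATIONS ON MONOMIAL ASYMPTOTIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints $G$ are asymptotic with monomials generating the cone $C(G)$, a monomial change of variables reduces the minimization of a bounded polynomial to a compact problem. On a compact set, the sum of squares relaxation of order $r$ has error $O(r^{-2})$ up to logarithms. We show that no power rate survives for unbounded objectives. For every rational $\alpha>0$, we give a ternary form and one monomial inequality for which the error has exact order $r^{-\alpha}$. More generally, let $\mu$ be the least degree of a non-constant monomial with exponent in $C(G)$. For every cone and every non-negative form of degree $d$ that is not a sum of squares, the error is at least $r^{-d/\mu-o(1)}$. For monomial asymptotic $G$, some form attains this exponent whenever a monomial of degree $\mu$ in the cone involves at least three variables.

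**Keywords:** polynomial optimization, sum of squares, convergence rate, monomial asymptotic, Bernstein inequality

## 1. INTRODUCTION

We are concerned with the value $f_*=\inf_S f$ of a polynomial on the set
$$S=[G\le s]=\{x\in\mathbb R^n\mid g_1(x)\le s_1,\dots,g_m(x)\le s_m\},$$
where $g_i(0)=0<s_i$. Suppose that $G$ is asymptotic with monomials generating its cone $C(G)$, and that $f$ is bounded on $S$. Under a regularity assumption, a monomial mapping then makes the problem compact. Trang and Toan [2] proved this for unimodular cones, and Trang [1] for all cones in two variables. Lasserre's hierarchy [3] converges on the compact problem by the theorems of Schmüdgen [4] and Putinar [5].

The speed of convergence on compact sets is now understood. After the lower bounds of Stengle [6] and of Baldi and Slot [7], Blomenhofer et al. [8] announced the worst-case errors at order $r$. They are $(\log r)^2/r^2$ for preorderings, $(\log r)^4/r^2$ for Archimedean quadratic modules (see also Zhao and Gan [9]), and $r^{-4}$ when the active constraints have independent gradients. They also found the exact order $r^{-6}$ on the cube for the Motzkin form
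$$M=x^4y^2+x^2y^4+z^6-3x^2y^2z^2 .$$
On non-compact sets the hierarchy need not converge. Escorcielo and Perrucci [10] gave a sufficient condition on cylinders, with degree bounds. Arbitrarily slow power rates are known for a different hierarchy, that of upper bounds with a Gaussian measure [11].

In this paper we ask what remains of the compact rates when the objective is unbounded or the cone is not unimodular. For every even $k\ge2$, we show that the error for $M$ on the set
$$\{(x^{k-1}y^kz^{k+1})^2\le1\},$$
whose boundary is smooth, has exact order $r^{-2/k}$. A variant gives every positive rational exponent (Theorem 2). We know of no earlier polynomial optimization problem on which this hierarchy converges with an exponent below 2. These examples attain a lower bound that depends on the shortest lattice vector of $C(G)$. We prove the bound for rays and unimodular cones (Theorem 1), and for all cones with an arbitrarily small loss in the exponent (Theorem 3). Theorem 4 shows that the exponent is optimal for a large class of cones. For bounded objectives, a cone of determinant 3 already gives the exact order $r^{-2}$ (Example 2).

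Obstructing certificates through a lowest order form is a classical idea (see [12]), and the use of Chebyshev's inequality for degree bounds goes back to [6]. The main new tool is a Bernstein inequality at the vertex of an arbitrary affine toric variety (Proposition 1). It is a weighted Hölder version of the local radial Phragmén–Lindelöf estimates studied by Braun, Meise and Taylor [13]. Our certificates build on Reznick's treatment of the arithmetic–geometric mean inequality [14].

Section 2 fixes the notation and proves two lemmas. Section 3 contains the bounds and the examples.

## 2. PRELIMINARY

For $a\in\mathbb N^n$ put $|a|=a_1+\dots+a_n$. We write $t^vx=(t^{v_1}x_1,\dots,t^{v_n}x_n)$, and $\|\cdot\|$ is the Hermitian norm. The letter $K$ denotes positive constants, independent of the order and of the certificate, which may change from line to line.

Throughout, $G=\{g_1,\dots,g_m\}$ consists of non-zero polynomials with $g_i(0)=0$, and $s_i>0$. Let $C=C(G)$ be the convex cone generated by their exponents. Let $H\not\ni0$ be a finite set generating the monoid $C\cap\mathbb N^n$. Put $\rho(z)=\max_{a\in H}|z^a|$, and fix $0<\delta<1$ such that $|g_i|\le s_i/2$ for all $i$ wherever $\rho\le\delta$.

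**Definition 1** (see [1, 2]). We call $G$ *monomial asymptotic* if there is a finite set $U\subset\mathbb N^n\setminus\{0\}$ generating $C$ such that $|x^a|\le K\max_i g_i(x)$ for all $a\in U$ and all large $\|x\|$.

In that case, for every positive $s$, the polynomials bounded on $[G\le s]$ are exactly those with support in $C$ [2, Proposition 2.2]. Our lower bounds do not need this hypothesis.

For $J\subset\{1,\dots,m\}$ put $b_J=\prod_{i\in J}(s_i-g_i)$. Let $T_r$ be the set of sums $\sum_J\sigma_Jb_J$, where each $\sigma_J$ is a sum of squares and $\deg(\sigma_Jb_J)\le2r$. Put $T=\bigcup_r T_r$. The *error of order* $r\geq 1$ is
$$\varepsilon_r(f)=\inf\{\varepsilon>0\mid f-f_*+\varepsilon\in T_r\}\in[0,\infty].$$
For $m=1$ this is the error of Lasserre's hierarchy, and for $m>1$ it is at most that error. Let $\Phi(x)=(x^a)_{a\in H}$. Substituting $u=\Phi(x)$ turns a certificate of order $r$ on the compact model of [1, 2] into one in $T_{Kr}$. Hence our lower bounds also apply to that model.

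**Definition 2.** Let $w\in\mathbb R^n$ satisfy $w\cdot a>0$ on $C\setminus\{0\}$, and put
$$\mu=\min\{w\cdot a\mid a\in C\cap\mathbb N^n,\ a\ne0\}.$$
A polynomial $f$ bounded below on $S$ is *obstructed in degree* $d>0$ if $f-f_*=F+(\text{terms of }w\text{-degree}>d)$, where $F$ is $w$-homogeneous of degree $d$ and is not a sum of squares.

For $w=(1,\dots,1)$, every non-negative form of degree $d$ that is not a sum of squares is obstructed in degree $d$.

We use Chebyshev's inequality in the following form. If $p$ is a vector of polynomials of degree at most $r$ and $R\ge1$, then
$$\|p(z)\|\le(3R)^{nr}\max_{[-1,1]^n}\|p\|\qquad(z\in\mathbb C^n,\ \|z\|_\infty\le R).\tag{1}$$

Let $f$ be obstructed, with $f-f_*=\sum f_\alpha x^\alpha$ and $\Delta=\deg f$. Consider a certificate $f-f_*+\varepsilon=\sum\sigma_Jb_J\in T_r$ with $0<\varepsilon<1$. Write $\sum b_J(0)\sigma_J=\|p\|^2$, where $p$ is a vector of real polynomials of degree at most $r$. By the choice of $\delta$,
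$$\|p(x)\|^2\le W(x):=2^m\Big(\varepsilon+\sum|f_\alpha||x^\alpha|\Big)\qquad(x\in\mathbb R^n,\ \rho(x)\le\delta).\tag{2}$$
Put $\lambda=\varepsilon^{1/d}$ and $P(y)=\varepsilon^{-1/2}p(\lambda^wy)$. For all $y\in\mathbb C^n$,
$$W(\lambda^wy)\le K\varepsilon\max(1,\|y\|_\infty)^\Delta,\qquad\rho(\lambda^wy)\le\lambda^\mu\rho(y).\tag{3}$$

**Lemma 1.** *Let $f$ be obstructed. There is no sequence of certificates with $\varepsilon_j\to0$ whose vectors $P_j$ satisfy, for some $K$ and some integer $B$,*
$$\limsup_{j\to\infty}\ \max_{|y_1|=\dots=|y_n|=R}\|P_j(y)\|\le KR^B\qquad\text{for all }R\ge1.$$

*Proof.* Suppose that there is one, and fix $y\in\mathbb R^n$. Since $b_J(\lambda_j^wy)\to b_J(0)>0$ and $\sigma_J\ge0$, we have $\|P_j(y)\|^2\to1+F(y)$. Let $P_j'$ consist of the terms of $P_j$ of degree at most $B$. For large $R$, Cauchy's estimates give
$$\limsup_j\|P_j(y)-P_j'(y)\|\le KR^B\sum_{|\alpha|>B}(\|y\|_\infty/R)^{|\alpha|},$$
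and the right side tends to $0$ as $R\to\infty$. Thus $\|P_j'\|^2\to1+F$ pointwise. Sums of squares of bounded degree form a closed cone, so $1+F$ is a sum of squares. Replace $y$ by $\tau^wy$, divide by $\tau^d$ and let $\tau\to\infty$. Then $F$ is a sum of squares, a contradiction. □

For the upper bounds, $N$ always denotes a power of 3. The Fejér kernel $\chi_N(\sin\vartheta)=\big(\sin N\vartheta/(N\sin\vartheta)\big)^2$ is an even polynomial of degree $2N-2$. It satisfies $\chi_N(0)=1$ and
$$0\le\chi_N(t)\le\min\{1,(Nt)^{-2}\}\quad(|t|\le1),\qquad\chi_N(t)\ge4/\pi^2\quad(|t|\le1/N).\tag{4}$$

Given a monomial $t=x^a$, write $A\succeq B$ if $A-B$ is a sum of terms $\varphi(t)q(x)^2$, where $\varphi,q$ are polynomials and $\varphi\ge0$ on $[-1,1]$. A univariate polynomial that is non-negative on $[0,\infty)$ has the form $\sigma_0(X)+X\sigma_1(X)$ with sums of squares $\sigma_0,\sigma_1$. Therefore
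$$X\succeq0\quad\Longrightarrow\quad X^i\preceq1+X^j\qquad(0\le i\le j).\tag{5}$$

**Lemma 2.** *Let $G$ be monomial asymptotic, let $0\ne a\in C\cap\mathbb N^n$, and put $t=x^a$. Let $f$ be a non-constant non-negative form. If $f\succeq-KN^{-\gamma}$ for every $N$, with terms of degree $O(N)$, then $\varepsilon_r(f)=O(r^{-\gamma})$.*

*Proof.* We first show that $\kappa^2-t^2\in T$ for some $\kappa>0$. Let $\Omega\subset\mathbb R^H$ be the zero set of all relations among the monomials $x^b$, $b\in H$, and write $g_i=\hat g_i\circ\Phi$. A point $u\in\Omega$ defines a multiplicative map $C\cap\mathbb N^n\to\mathbb R$, which is non-zero exactly on the lattice points of a face $E$ of $C$ (see [15]). These points generate a direct summand of $\mathbb Z^n$. So the map equals $b\mapsto\xi^b$ on $E$ for some $\xi\in(\mathbb R^*)^n$.

Choose a linear form $v$ that vanishes on $E$ and is positive on $C\setminus E$. Then $\Phi(\tau^v\xi)\to u$ as $\tau\to0^+$; compare [1, Lemma 3]. If $\hat g_i(u)\le s_i$ for all $i$, then $\tau^v\xi\in[G\le2s]$ for small $\tau$, and $\Phi$ is bounded on that set. Hence $\Omega\cap[\hat G\le s]$ is compact. By Schmüdgen's theorem [4], every polynomial positive on this set lies in the preordering generated by the $s_i-\hat g_i$, modulo the relations. Substituting $u=\Phi(x)$ gives $\kappa^2-t^2\in T$ for large $\kappa$.

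By the Markov–Lukács theorem, each $\varphi\ge0$ on $[-1,1]$ equals $\sigma_0+(1-t^2)\sigma_1$ with terms of degree at most $\deg\varphi+1$. Replace $x$ by $\kappa^{-1/|a|}x$ in the hypothesis. Since $f$ is homogeneous, we get $f+KN^{-\gamma}\in T_{O(N)}$. □

## 3. CONVERGENCE RATES AND THE SHORTEST VECTOR OF THE CONE

### 3.1. Rays and unimodular cones

In this subsection we assume that there is $v\in\mathbb Z^n$ with
$$1\le v\cdot a\le(w\cdot a)/\mu\qquad\text{for all }a\in H.\tag{6}$$
If $C$ is a ray or is unimodular, it is generated by part of a basis of $\mathbb Z^n$. Then (6) holds for every $w$: take $v\cdot a=1$ on these generators. It also holds for any cone when $w\in\mathbb Z^n$ and $\mu=1$, with $v=w$.

**Theorem 1.** *Assume (6), and let $f$ be obstructed in degree $d$. Then $\varepsilon_r(f)\ge K^{-1}r^{-d/\mu}$ for all $r$.*

*Proof.* Otherwise there is a sequence of certificates with $r_j\lambda_j^\mu\to0$. We drop the index $j$ and put $\Lambda=\delta\lambda^{-\mu}$, so that $r/\Lambda\to0$. We may assume $\Lambda\ge1$.

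Let $y\in[-1,1]^n$, and let $t$ be real with $0<|t|\le\Lambda$. By (6), $\rho(\lambda^wt^vy)\le\delta$. So (2) and (3) give $\|P(t^vy)\|\le K\max(|t|,|t|^{-1})^b$, where $b=\Delta\|v\|_\infty$. Hence $Q(t)=t^bP(t^vy)$ is a vector of polynomials of degree $O(r)$, and
$$\|Q(t)\|\le K_1\max(1,|t|)^{2b}\quad\text{on }[-\Lambda,\Lambda].$$

The function $\log\big(\|Q(t)\|/(K_1|t+i|^{2b})\big)$ is subharmonic in the upper half-disc of radius $\Lambda$. It is at most $0$ on the diameter, and at most $Kr$ on the arc by (1). The harmonic measure of the arc at $t$ is $O(|t|/\Lambda)$, and $Q$ is real. So for each fixed $\varrho\ge1$ and all large $j$,
$$\|P(t^vy)\|\le K\varrho^b\qquad(t\in\mathbb C,\ |t|=\varrho,\ y\in[-1,1]^n),$$
with $K$ independent of $\varrho$. Let $P_{(l)}$ be the part of $P$ whose exponents satisfy $v\cdot\alpha=l$. Cauchy's estimates give $\|P_{(l)}\|\le K\varrho^{b-l}$ on $[-1,1]^n$.

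Next we bound $\deg P_{(l)}$. Put $D=\max_{a\in H}|a|$, $v'=Dv-(1,\dots,1)$ and $b'=\Delta\|v'\|_\infty$. Since $v'\cdot a\ge0$ on $H$, (2) and (3) give $\|P(t^{v'}y)\|\le Kt^{-b'}$ for $0<t\le1$ and $y\in[-1,1]^n$. So every exponent $\alpha$ of $P$ satisfies $v'\cdot\alpha\ge-b'$. That is, $\deg P_{(l)}\le Dl+b'$, and in particular $P_{(l)}=0$ for $l<-b'$.

Given $R\ge1$, take $\varrho=2(3R)^{nD}$. By (1), for $\|y\|_\infty\le R$ and large $j$,
$$\|P(y)\|\le K\sum_{l\ge-b'}\varrho^{b-l}(3R)^{n(Dl+b')}\le K\varrho^b(3R)^{nb'}.$$
This is a constant times a fixed power of $R$, which contradicts Lemma 1. □

**Theorem 2.** *Let $k\ge2$ be even and $l\ge1$. Put $t=x^{k-1}y^kz^{k+1}$, $G=\{t^2\}$ and $s=1$. Let*
$$f=(xyz)^{2l-2}M+\eta\,(x^2+y^2+z^2)^{3l},$$
*where $\eta\ge0$ is sufficiently small. Then, for all large $r$,*
$$K^{-1}r^{-2l/k}\le\varepsilon_r(f)\le Kr^{-2l/k}.$$

The exponent $2l/k$ takes every positive rational value. For $\eta>0$ the objective is coercive and has a unique minimizer.

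*Proof.* Put $q=xyz$ and $A=x^2y$, so that $tA=q^{k+1}$. If $q^{2l-2}M$ were a sum of squares, each squared polynomial would be divisible by $q^{l-1}$, and $M$ would be a sum of squares. This is false (see [14]). So $f$ is not a sum of squares for small $\eta$. Theorem 1, with $w=(1,1,1)$, $d=6l$ and $\mu=3k$, gives the lower bound.

For the upper bound we approximate the sign of $t$. Put
$$c_0(t)=\frac{\int_0^t\chi_N}{\int_0^1\chi_N},\qquad\phi=1-c_0^2,\qquad c(t)=\frac{\int_0^{c_0(t)}(1-u^2)^{l-1}\,du}{\int_0^1(1-u^2)^{l-1}\,du}.$$
By (4), $\int_0^1\chi_N\ge4/(\pi^2N)$, and $\int_t^1\chi_N\le1/(N^2t)$ for $0<t\le 1$. Hence $0\le\phi\le1$ and $|t|\phi\le5/N$ on $[-1,1]$. The polynomial $c$ is odd, and on $[-1,1]$ we have $|c|\le1$ and $c(t)/t\ge0$. Moreover $1-c^2=\phi^lh$, where $h$ is a fixed polynomial in $c_0$. So $0\le h\le K$ on $[-1,1]$.

Expanding the right side verifies the identity
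$$M=(xy^2-cz^3)^2+(1-c^2)(z^6+c^2A^2)+y^2(cx-z)^2(c^2x^2+2cxz)+(1-c^2)(A^2-3q^2).$$
Since $k$ is even, $cxz=(c/t)\,x^ky^kz^{k+2}\succeq0$. Therefore
$$f\succeq h\phi^l\big(q^{2l-2}A^2-3q^{2l}\big).\tag{7}$$

Put $\zeta=(75/N^2)^{1/k}$, so that $3\phi^kt^2\le\zeta^k$ on $[-1,1]$. Apply (5) to $X=\phi q^2/\zeta$ with the exponents $l$ and $l+k$. Using $q^{2k+2}=t^2A^2$, we get
$$3\phi^lq^{2l}\preceq3\zeta^l+(3\zeta^{-k}\phi^kt^2)\,\phi^lq^{2l-2}A^2\preceq3\zeta^l+\phi^lq^{2l-2}A^2 .$$
With (7), this gives $f\succeq-3h\zeta^l\succeq-KN^{-2l/k}$. All terms have degree $O(N)$, so Lemma 2 applies. □

**Example 1.** The same orders occur for unimodular cones of full dimension. Complete $a=(k-1,k,k+1)$ to a basis $a,b,b'$ of $\mathbb Z^3$ with determinant 1. Adding multiples of $a$, we may assume that $b,b'\in\mathbb N^3$ and $|b|,|b'|\ge3k$. Let $G$ consist of the sum of the squares of the three monomials with these exponents. Then $\mu=3k$ and $1-t^2\in T$, so the proof of Theorem 2 is unchanged.

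**Example 2** (a bounded objective). Let
$$g=z^2(1+x^4y^2+x^2y^4),\qquad X=3x^2y^2z^2,\qquad f=g-X,\qquad S=[g\le1].$$
Then $0\le f\le1$ on $S$, and $\{g\}$ is monomial asymptotic. Its cone is generated by $(0,0,1),(2,1,1),(1,2,1)$ and has determinant 3. We claim that $\varepsilon_r(f)$ has exact order $r^{-2}$.

Since $f=z^2M(x,y,1)$, Theorem 1 applies with $w=(0,0,1)$, $\mu=1$ and $d=2$. This gives the lower bound.

For the upper bound, read $\succeq$ with multipliers $\varphi(g)$, where $\varphi\ge0$ on $[0,1]$. As $g$ is a sum of squares, these lie in $T$ with degree $O(1+\deg\varphi)$. Let $\alpha,\beta,\gamma$ be the three terms of $g$, each a square. The identities
$$2(g^3-X^3)=\sum_{\rm cyc}(\alpha+\beta+7\gamma)(\alpha-\beta)^2,\qquad 3g^2f=g^3-X^3+f^2(2g+X)$$
show that $g^3-X^3$ and $g^2f$ are sums of squares. Put $\omega=1-(1-\chi_N(\sqrt g))^2$ and $\zeta=2/N^2$. Then $1-\omega$ is $g^2$ times a square, so $(1-\omega)f\succeq0$. Also $0\le\omega$ and $g\omega\le\zeta$ for $0\le g\le1$. By (5),
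$$\omega f\succeq-\omega X\succeq-\zeta-\zeta^{-2}\omega^3X^3\succeq-\zeta-\zeta^{-2}(\omega g)^3\succeq-2\zeta .$$
This proves the claim.

For comparison, take a unimodular cone and one monomial asymptotic constraint $g=\hat g\circ\Phi$ with $\nabla\hat g\ne0$ on $\{\hat g=s\}$. The result announced in [8, Theorem 2.19] then gives $O(r^{-4})$ for every bounded objective.

### 3.2. Arbitrary cones

Without (6), we have no single change of variables adapted to the whole cone. We use finitely many instead, and choose among them according to the point.

**Lemma 3.** *Let $\beta\in\mathbb R^n$, and suppose that $\tau\beta\notin\mathbb Z^n$ for $0<\tau\le1$. Then $\mathbb Z^n$ has a basis $v^1,\dots,v^n$ with $|\beta\cdot v^i|<1$ for all $i$.*

*Proof.* The group $\beta\cdot\mathbb Z^n$ is non-zero. If it missed the interval $(0,1)$, it would equal $\kappa\mathbb Z$ with $\kappa\ge1$, and $\beta/\kappa$ would lie in $\mathbb Z^n$. So there is a primitive $v^1$ with $0<\beta\cdot v^1<1$. Complete it to a basis, and subtract suitable multiples of $v^1$ from the other vectors. □

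**Lemma 4.** *For each $0<\gamma<1$ there is $L>0$ with the following property. Let $V=\log^+\|q\|^2$, where $q$ is a vector of Laurent polynomials, and let $\Pi=\{t\in\mathbb C^n\mid e^{-L}\le|t_i|\le e^L\text{ for all }i\}$. Suppose that $V=0$ on $\Pi\cap\mathbb R^n$, and that*
$$V(t)\le B\exp\Big(\gamma\sum_i\big|\log|t_i|\big|\Big)\quad\text{on }\Pi .$$
*Then $V(t)\le B/4$ whenever $|t_1|=\dots=|t_n|=1$.*

*Proof.* Fix $\gamma<\gamma'<1$. For $|\vartheta|\le\pi$ put
$$h(\varrho e^{i\vartheta})=(\varrho^{\gamma'}+\varrho^{-\gamma'})\,\frac{\cos(\gamma'(|\vartheta|-\pi/2))}{\cos(\gamma'\pi/2)} .$$
This function is continuous on $\mathbb C^*$, harmonic off the real axis, and at least $\exp(\gamma'|\log\varrho|)$. On any product of upper or lower half-annuli in $\Pi$, the continuous function
$$V(t)-Be^{-(\gamma'-\gamma)L}\prod_ih(t_i)$$
is subharmonic in each variable. So it attains its maximum at a point where every $t_i$ lies on the boundary of its half-annulus. There, either all $t_i$ are real or some $|t_i|$ equals $e^{\pm L}$. In both cases the function is at most $0$. Hence $V\le Be^{-(\gamma'-\gamma)L}(2/\cos(\gamma'\pi/2))^n$ on the unit torus, and it suffices to take $L$ large. □

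**Proposition 1.** *Let $0<\theta<1$ and $\Delta\in\mathbb N$. There is $K=K(H,\delta,\theta,\Delta)$ with the following property. Let $W(z)=\sum_{|\alpha|\le\Delta}c_\alpha|z^\alpha|$, with $c_\alpha\ge0$ and $c_0>0$. Let $p$ be a vector of polynomials of degree at most $r$ such that $\|p\|^2\le W$ at the real points of $\{\rho\le\delta\}$. Then*
$$\|p(z)\|^2\le W(z)\exp\big(K(1+r\rho(z)^\theta)\big)$$
*on the set $\mathcal D=\{z\in(\mathbb C^*)^n\mid\rho(z)\le\delta\}$.*

*Proof.* Put $\xi(z)=(-\log|z_1|,\dots,-\log|z_n|)$ and $\nu(\xi)=\min_{a\in H}a\cdot\xi$. Then $\rho(z)=e^{-\nu(\xi(z))}$.

*Step 1: the bases.* The polyhedron $\{\nu\ge1\}$ is the sum of a polytope and the cone $\{\nu\ge0\}$. So
$$\ell(\beta)=\min\{\beta\cdot\xi\mid\nu(\xi)\ge1\}$$
is continuous and positively homogeneous on $C$. It is at least 1 at every non-zero lattice point of $C$. Fix $\theta<\theta_1<1$, and consider the compact set
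$$\mathcal B=\{\beta\in\theta\operatorname{conv}H\mid\ell(\beta)\le\theta_1\}.$$
Each $\beta\in\mathcal B$ is non-zero and satisfies the hypothesis of Lemma 3. By compactness, there are $\gamma\in(0,1)$ and finitely many bases of $\mathbb Z^n$ such that each $\beta\in\mathcal B$ satisfies $\max_i|\beta\cdot v^i|\le\gamma$ for one of them. Take $L$ from Lemma 4, and put $L'=nL\max\|v^i\|_\infty$, the maximum being over all these bases.

*Step 2: smoothing $\nu$.* For $\tau>0$ put
$$\psi(\xi)=-\theta\tau\log\sum_{a\in H}e^{-a\cdot\xi/\tau},\qquad\text{so that}\qquad\theta\nu-\theta\tau\log\#H\le\psi\le\theta\nu .$$
We have $\nabla\psi=\theta\sum\pi_aa$, where $\pi$ is the probability vector proportional to $(e^{-a\cdot\xi/\tau})_{a\in H}$. The Hessian of $\psi$ is $O(1/\tau)$ uniformly in $\xi$. Fix $\tau$ so large that
$$\psi(\xi+\eta)\ge\psi(\xi)+\nabla\psi(\xi)\cdot\eta-\log2\qquad(\|\eta\|_\infty\le L').\tag{8}$$
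Furthermore,
$$\nabla\psi(\xi)\cdot\xi=\psi(\xi)-\theta\tau\sum\pi_a\log\pi_a\le\theta\nu(\xi)+\theta\tau\log\#H .$$
Testing $\ell$ at the point $\xi/\nu(\xi)$, we find $\nu_0>0$ such that $\nu(\xi)\ge\nu_0$ implies $\nabla\psi(\xi)\in\mathcal B$. We enlarge $\nu_0$ so that it also implies $\nu(\xi+\eta)\ge\log(1/\delta)$ for $\|\eta\|_\infty\le L'$.

*Step 3: a contraction.* Put $Y=\log^+(\|p\|^2/W)$. For $z\in\mathcal D$, the real box $\prod[-|z_i|,|z_i|]$ lies in $\{\rho\le\delta\}$, and $W\le W(z)$ on it. So (1) gives $Y\le K_0r$ on $\mathcal D$, with $K_0=2n\log3$. In particular,
$$A=\sup_{z\in\mathcal D}\frac{Y(z)}{1+re^{-\psi(\xi(z))}}<\infty .$$
Let $z\in\mathcal D$ and $\xi=\xi(z)$. If $\nu(\xi)<\nu_0$, the quotient is at most $K_0e^{\nu_0}$.

Otherwise choose a basis for $\beta=\nabla\psi(\xi)$ as in Step 1, and put
$$x(t)=t_1^{v^1}\cdots t_n^{v^n}(|z_1|,\dots,|z_n|).$$
This map sends real points to real points. Since the $v^i$ form a basis, $z=x(t^0)$ for some $t^0$ on the unit torus. For $t\in\Pi$ we have $\xi(x(t))=\xi+\eta$, where $\eta=-\sum_i\log|t_i|\,v^i$ and $\|\eta\|_\infty\le L'$. Hence $x(t)\in\mathcal D$ and $W(x(t))\le e^{\Delta L'}W(z)$. The function
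$$V(t)=\log^+\frac{\|p(x(t))\|^2}{e^{\Delta L'}W(z)}$$
therefore vanishes on $\Pi\cap\mathbb R^n$. By (8), on $\Pi$ it satisfies
$$V(t)\le Y(x(t))\le A\big(1+2re^{-\psi(\xi)-\beta\cdot\eta}\big)\le2A\big(1+re^{-\psi(\xi)}\big)\exp\Big(\gamma\sum_i\big|\log|t_i|\big|\Big).$$
Lemma 4 now gives
$$Y(z)\le V(t^0)+\Delta L'\le\tfrac12A\big(1+re^{-\psi(\xi)}\big)+\Delta L' .$$

The two cases yield $A\le\max\{K_0e^{\nu_0},\,A/2+\Delta L'\}$. So $A\le\max\{K_0e^{\nu_0},2\Delta L'\}$. Since $e^{-\psi(\xi(z))}\le(\#H)^{\theta\tau}\rho(z)^\theta$, the proposition follows. □

**Theorem 3.** *Let $C(G)$ be arbitrary, and let $f$ be obstructed in degree $d$. For every $\gamma>d/\mu$ there is $K$ such that $\varepsilon_r(f)\ge K^{-1}r^{-\gamma}$ for all $r$.*

*Proof.* Put $\theta=d/(\mu\gamma)<1$. If the assertion fails, there are certificates with $r_j\lambda_j^{\mu\theta}=r_j\varepsilon_j^{1/\gamma}\to0$. Fix $R\ge1$, and let $|y_1|=\dots=|y_n|=R$. By (2), (3) and Proposition 1, for large $j$,
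$$\|P_j(y)\|^2\le KR^\Delta\exp\big(K(1+r_j\lambda_j^{\mu\theta}\rho(y)^\theta)\big).$$
The right side tends to $Ke^KR^\Delta$, which contradicts Lemma 1. □

**Theorem 4.** *Let $G$ be monomial asymptotic and $w=(1,\dots,1)$. Suppose that some $a\in C\cap\mathbb N^n$ with $|a|=\mu$ has at least three non-zero coordinates. Then there is a non-negative form $f$, not a sum of squares, such that*
$$\lim_{r\to\infty}\frac{\log\varepsilon_r(f)}{\log r}=-\frac{\deg f}{\mu}.$$

The assumption on $a$ holds whenever $n\ge3$ and $C\setminus\{0\}$ lies in the open orthant.

*Proof.* We use only the variables that occur in $t=x^a$. The vector $a$ is primitive, and $\mu\ge3$. Complete $a$ to a basis of the exponent lattice of these variables. By Euclid's algorithm, we may assume that all the added vectors except one, $b$, have coordinate sum zero. Let $b'$ be one of those with sum zero. The coordinate sum $h$ of $b$ is prime to $\mu$. Put
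$$\eta=x^b,\qquad\zeta=x^{b'},\qquad\xi=\eta^\mu t^{-h},\qquad X=\zeta^2+\zeta^2\xi^2+\zeta^{-4}\xi^{-2}.$$
The Laurent monomials $\zeta$ and $\xi$ have degree zero, and their exponents are part of a lattice basis.

Let $0<\kappa\le1$. Then $X-\kappa\ge0$ by the arithmetic–geometric mean inequality. Motzkin's argument shows that $X-\kappa$ is not a sum of squares of Laurent polynomials. Indeed, by the Newton polytope, the squared polynomials could involve only $\zeta$, $\zeta\xi$, $\zeta^{-2}\xi^{-1}$ and $1$. The constant term of the sum would then be non-negative.

**Claim 1.** *For all large $k$, the form $t^{2k}X$ is a sum of squares of monomials, and $t^{2k}X\succeq t^{2k+2|h|}$.*

For the moment we allow Laurent polynomials in the squares. Put $E_i=\zeta\eta^i$, $E=\zeta^{-2}\eta^{-\mu}$ and
$$Y=E_0^2+E_\mu^2+E^2=\zeta^2+t^{2h}\zeta^2\xi^2+t^{-2h}\zeta^{-4}\xi^{-2}.$$
Then $X\succeq t^{2|h|}Y$. By (5), $E_i^2\preceq E_0^2+E_\mu^2$ for $0\le i\le\mu$.

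Write $\mu=2j+i$ with $i\in\{0,1\}$, so that $j+2i\le\mu$. Put $A=\zeta^{-1}\eta^{-j}$ and $B=\eta^i$. The relations $E_jA=1$, $EB=A^2$ and $E_{j+2i}A=B^2$ give
$$2\preceq E_j^2+A^2,\qquad2A^2\preceq E^2+B^2,\qquad2B^2\preceq E_{j+2i}^2+A^2 .$$
The last two yield $3A^2\preceq2E^2+E_{j+2i}^2\preceq2Y$, and then the first yields $1\preceq Y$. Thus $X\succeq t^{2|h|}$. Multiplying by $t^{2k}$ clears all denominators, which proves the claim.

Fix such a $k$. By (4), the polynomial
$$\psi_0(t)=\sum_{1\le3^j\le N}3^{j/\mu}\chi_{3^j}(t)$$
is at most $K|t|^{-1/\mu}$ for $0<|t|\le1$, by summing two geometric series. For $1/N\le|t|\le1$ it is at least $K^{-1}|t|^{-1/\mu}$, as the term with $3^{-j-1}<|t|\le3^{-j}$ shows. So there are a constant multiple $\psi$ of $\psi_0$ and $\kappa_0\in(0,1]$, with both constants independent of $N$, such that $\tilde t=t\psi(t)^\mu$ satisfies
$$|\tilde t|\le1\quad(|t|\le1),\qquad|\tilde t|\ge\kappa_0\quad(1/N\le|t|\le1).$$

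Substitute $\psi(t)x$ for $x$ in Claim 1. This fixes $X$ and sends $t$ to $\tilde t$, so $\tilde t^{2k}X\succeq\tilde t^{2k+2|h|}$. Consequently,
$$t^{2k}X\succeq t^{2k}\tilde t^{2k}X\succeq t^{2k}\tilde t^{2k+2|h|}.$$
Take $\kappa=\kappa_0^{2k+2|h|}$ and $f=t^{2k}(X-\kappa)$. This is a non-negative form of degree $2k\mu$, and it is not a sum of squares. We have
$$f\succeq t^{2k}\big(\tilde t^{2k+2|h|}-\kappa\big)\succeq-N^{-2k},$$
with terms of degree $O(N)$. Lemma 2 gives $\varepsilon_r(f)=O(r^{-2k})$, and Theorem 3 gives the matching exponent from below. □

## 4. CONCLUSION

We have bounded from below the error of sum of squares relaxations on $[G\le s]$ in terms of the shortest lattice vector of $C(G)$. For non-negative forms of degree $d$ that are not sums of squares, the exponent is at most $d/\mu$. This value is attained for every monomial asymptotic family having a shortest vector with at least three non-zero coordinates.

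In three variables, one monomial constraint produces every positive rational exponent. So the rates inherited from the compact models of [1, 2] admit no extension to unbounded objectives by any fixed power of $r$, even for coercive objectives on which the hierarchy converges. For cones that do not satisfy (6), we have not decided whether Theorem 3 holds with $\gamma=d/\mu$.
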